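# HOW MANY TUNING PARAMETERS DOES BAYESIAN REGULARIZATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex penalty with one tuning parameter estimates an $s$-sparse vector in $R^p$ at the minimax rate. The solution is a posterior mode, but the rest of that posterior can be far from the truth. We determine how many tuning parameters are needed to repair this, allowing any $d$ symmetric convex penalties and any hyperprior. In the normal means model with $s\ge\log p$, the best worst-case squared error of the posterior is of order $\sqrt{ps}\,e^{-\Theta(d/s)}+s\log(ep/s)$. For the posterior mean, $\sqrt{ps}$ is replaced by $(ps^2)^{1/3}$. Hence the minimax rate is attainable with order $s\log(p/s)$ tuning parameters, and not with fewer. The lower bound for the posterior holds for general likelihoods and for every data-driven choice of the tuning parameters. The upper bound is attained by overlapping group penalties taken from group testing.

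*Key words and phrases:* Bayesian LASSO, Bayesian robustness, empirical Bayes, Gaussian correlation inequality, group testing, hierarchical prior, regularized optimization.

## 1. Introduction

Many methods of statistical learning solve a problem of the form

$$\tilde\theta(\lambda)=\arg\min_\theta\Big\{-l(\theta|Y)+\sum_{k=1}^d\lambda_kJ_k(\theta)\Big\},\tag{1.1}$$

where $l$ is a log-likelihood, the $J_k$ are convex penalties and the $\lambda_k\ge0$ are tuning parameters. Ridge, bridge, LASSO and group LASSO have $d=1$, and the Elastic Net has $d=2$. The solution is the posterior mode under the prior proportional to $\exp\{-\sum_k\lambda_kJ_k\}$. A Bayesian completes the model by estimating $\lambda$ or by giving it a hyperprior.

Li and Goel (2006) asked which of these priors are safe defaults when the dimension is too high for subjective elicitation. They tested a prior by moving the data far from its center, and called it strongly robust if the posterior mode stays within a bounded distance of the maximum likelihood estimate. The LASSO prior passes this test. Their theory concerns the mode, with $p$ and $\lambda$ fixed. We apply the same test to the whole posterior, with $p$ large and $\lambda$ learned from the data.

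It is known that the mode can mislead in sparse problems. Castillo, Schmidt-Hieber and van der Vaart (2015) showed that the LASSO posterior with the usual fixed $\lambda$ is much too diffuse; see also van der Pas, Salomond and Schmidt-Hieber (2016). Dalalyan, Grappin and Paris (2018) recovered the LASSO rate by raising the posterior density to a large power. Bhattacharya, Dunson, Pati and Pillai (2016) proved that the Bayesian LASSO of Park and Casella (2008) misses the minimax rate, for one nonzero mean and a class of hyperpriors. They suspected that the loss is polynomial, and left empirical Bayes tuning open.

In the other direction, optimal posteriors are obtained from spike-and-slab priors (Castillo and van der Vaart (2012)) and from the horseshoe (van der Pas, Kleijn and van der Vaart (2014)). These have a hyperparameter for each of the $p$ coordinates, following the global-local principle of Polson and Scott (2011). The published lower bounds that we know concern particular families of priors. They do not say whether better penalties, a flatter hyperprior or a moderate number of tuning parameters would be enough.

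We answer this question for all symmetric convex penalties at once. Up to $s$ tuning parameters gain only a constant factor over a well-chosen fixed Laplace prior. After that the error falls exponentially in $d/s$, and it reaches the minimax rate when $d$ is of order $s\log(p/s)$.

Section 2 defines the class of priors and states the main results. Section 3 constructs the optimal priors, and Section 4 treats regression with $p\ge n$. Section 5 returns to the LASSO and its relatives. Section 6 discusses limitations, and Section 7 contains the proof of Theorem 1.

## 2. Sensitivity Analysis of Hierarchical Priors

Throughout, $\|\cdot\|$ is the Euclidean norm and $[p]=\{1,\dots,p\}$. The letters $c$ and $C$ denote positive absolute constants that may change from one occurrence to the next. For $1\le s\le p$, let $\Theta_s$ be the set of vectors with at most $s$ nonzero coordinates, and put $r_*=s\log(ep/s)$. The vector $u_S$ agrees with $u$ on $S$ and is zero elsewhere.

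### 2.1. Priors with $d$ tuning parameters

**Definitions.** A *penalty* is a convex function $J:R^p\to[0,\infty)$ with $J(-\theta)=J(\theta)$ and $J(0)=0$. Given penalties $\mathbf J=(J_1,\dots,J_d)$, the class $\mathcal P(\mathbf J)$ consists of all prior densities

$$\pi(\theta)=f(J_1(\theta),\dots,J_d(\theta)),\qquad f\text{ nonincreasing in each argument}.\tag{2.1}$$

The union of these classes over all choices of $d$ penalties is $\mathcal P_d$.

The class $\mathcal P(\mathbf J)$ contains the prior behind (1.1) for each $\lambda$, and every mixture of these priors over $\lambda$. Its members need not be log-concave, and their tails may be arbitrarily flat. The penalties need not be separable, homogeneous or permutation invariant. The multivariate $t$ prior is in $\mathcal P_1$. Independent $t$ priors and the horseshoe are in $\mathcal P_p$, with $J_k=\theta_k^2$.

### 2.2. Two notions of posterior accuracy

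In the normal means model $Y\sim N(\theta_0,I_p)$, write $\Pi(\cdot|Y)$ for the posterior and $\bar\theta$ for its mean. Define

$$R_1(d)=\inf_{\pi\in\mathcal P_d}\sup_{\theta_0\in\Theta_s}E_{\theta_0}\int\|\theta-\theta_0\|^2\,\Pi(d\theta|Y),\qquad R_2(d)=\inf_{\pi\in\mathcal P_d}\sup_{\theta_0\in\Theta_s}E_{\theta_0}\|\bar\theta-\theta_0\|^2.$$

The minimax risk over $\Theta_s$ is of order $r_*$, and the LASSO solution attains this order (Donoho, Johnstone, Hoch and Stern (1992), Birgé and Massart (2001)). In particular,

$$R_1(d)\ge R_2(d)\ge cr_*.\tag{2.2}$$

### 2.3. Main results

The lower bound for the posterior does not need normality. Let $H\neq0$ be a fixed nonnegative definite matrix. Put $\|u\|_H^2=u^THu$ and $\nu_k=\max\{\|u\|_H^2:u\in\Theta_k,\ \|u\|=1\}$.

**Assumption 1.** The log-likelihood is differentiable, and for all $Y,\theta,\theta',u$,
$$|\langle\nabla l(\theta|Y)-\nabla l(\theta'|Y),u\rangle|\le\|\theta-\theta'\|_H\|u\|_H.$$

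**Assumption 2.** For all $\theta$ and $u$, $\ E_\theta\exp\langle\nabla l(\theta|Y),u\rangle\le\exp(\|u\|_H^2/2)$.

Both hold for linear regression with standard normal errors, with $H=X^TX$, and for logistic regression, with $H=X^TX/4$. The design $X$ may have any rank.

**Theorem 1.** *Let $1\le d\le\max(s,10^{-4}s^2)$, and let $\mathbf J$ be any $d$ penalties.*

1. *Under Assumptions 1 and 2, put*
$$\varepsilon^2=c\,e^{-Cd/s}\sqrt{\frac{ps}{\nu_p\nu_s}}.$$
*There are a $\theta_0\in\Theta_s$ and an event of $P_{\theta_0}$-probability at least $1-3e^{-\nu_p\varepsilon^2}$ on which*
$$\Pi(\|\theta-\theta_0\|\le\varepsilon\mid Y)\le2e^{-\nu_p\varepsilon^2}\quad\text{simultaneously for all }\pi\in\mathcal P(\mathbf J).\tag{2.3}$$

2. *In the normal means model there is a $\theta_0\in\Theta_s$ such that, for every $\pi\in\mathcal P(\mathbf J)$,*
$$1+E_{\theta_0}\|\bar\theta-\theta_0\|^2\ge c\,e^{-Cd/s}(ps^2)^{1/3}.$$

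Since (2.3) is simultaneous, the prior may be chosen after seeing the data. It therefore covers cross-validation, marginal maximum likelihood, and even tuning by an oracle who knows $\theta_0$.

**Theorem 2.** *Suppose that $s\ge\log p$ or $d\le s$. Then*

$$c\{e^{-Cd/s}\sqrt{ps}+r_*\}\le R_1(d)\le C\{e^{-cd/s}\sqrt{ps}+r_*\},$$
$$c\{e^{-Cd/s}(ps^2)^{1/3}+r_*\}\le R_2(d)\le C\{e^{-cd/s}(ps^2)^{1/3}+r_*\}.$$

*The upper bounds hold for all $p$, $s$ and $d$.*

Solving these inequalities for $d$ gives the answer to the question in the title.

**Corollary 1.** *Fix a sufficiently large $K$, and let $p/s\to\infty$ with $s\ge\log p$. For $j=1,2$, the least $d$ with $R_j(d)\le Kr_*$ is of exact order $s\log(p/s)$.*

## 3. Overlapping Group Priors

Given maps $h_1,\dots,h_m:[p]\to[2s]$, we use the $1+2sm$ penalties

$$J_0(\theta)=\|\theta\|_1,\qquad J_{j,b}(\theta)=\sum_{i:\,h_j(i)=b}|\theta_i|,\quad j\in[m],\ b\in[2s].$$

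Let $\mathcal A$ be the set of all $A=(A_1,\dots,A_m)$ with $A_j\subset[2s]$ and $|A_j|=s$. Put $T_A=\{i:h_j(i)\in A_j\text{ for all }j\}$. Every set of $s$ coordinates lies in some $T_A$, and $|\mathcal A|\le2^{2sm}$. When $m=0$ there is one $A$, and $T_A=[p]$.

The maps can be chosen so that

$$|T_A|\le q:=\lceil2e\,p2^{-m}\rceil+2sm\quad\text{for all }A.\tag{3.1}$$

Indeed, for uniformly random maps $|T_A|$ is binomial with mean $p2^{-m}$. So $P(|T_A|\ge q)\le(ep2^{-m}/q)^q<2^{-2sm}$, and a union bound applies. Designs of this kind are standard in two-stage group testing (De Bonis, Gąsieniec and Vaccaro (2005)).

Given $A$, assign the tuning parameter $\lambda$ to $J_0$, a value $\Lambda\ge p\lambda$ to each $J_{j,b}$ with $b\notin A_j$, and zero to the others. Call the resulting prior $\pi_A$, and let $A$ be uniform on $\mathcal A$. The next lemma applies to this mixture.

**Lemma 1.** *Let $\pi$ be the uniform mixture of finitely many priors $\pi_A$, $A\in\mathcal A$. Suppose each $\pi_A$ is a product of Laplace densities, with rates $a_i=\lambda$ on a set $T_A$ and $a_i\ge(p+1)\lambda$ elsewhere. Suppose also that $|T_A|\le q$, that every set of $s$ coordinates lies in some $T_A$, and that $\lambda^2\ge16\log(ep/s)$. Then, in the normal means model, for all $\theta_0\in\Theta_s$,*

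$$E\int\|\theta-\theta_0\|^2\,\Pi(d\theta|Y)\le C(s\lambda^2+q\lambda^{-2}+\log|\mathcal A|),$$
$$E\|\bar\theta-\theta_0\|^2\le C(s\lambda^2+q\lambda^{-4}+\log|\mathcal A|).$$

**Proof.** Consider first one coordinate with a Laplace prior of rate $a\ge\lambda$. Let $e^{-\psi_a}$ be its marginal density. The posterior mean is $\mu_a(y)=y-\psi_a'(y)$, and the posterior variance is $v_a=\mu_a'$. We have $|\psi_a'|\le a$ and, by log-concavity, $0\le v_a\le1$.

For $|y|\le a/2$, the posterior second moment is at most
$$\frac{\int t^2e^{-a|t|/2}\,dt}{2e^{-2}/a}=\frac{C}{a^2}.$$
Since $\mu_a(0)=0$, this gives $|\mu_a(y)|\le C|y|/a^2$ on the same range. With $W(y)=(1+y^2)1\{|y|>\lambda/2\}$, it follows that for all $y$,

$$\mu_a(y)^2+v_a(y)\le Ca^{-2}+W(y),\qquad\mu_a(y)^2\le Cy^2a^{-4}+W(y).\tag{3.2}$$

We also claim that, if $a=\lambda$ or $a\ge2\lambda$,

$$\psi_a'(y)^2\le4\{\psi_a(y)-\psi_\lambda(y)\}+C\lambda^2.\tag{3.3}$$

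This is clear for $a=\lambda$. Otherwise put $F(y)=\psi_a(y)-\lambda y$. The standard normal density $\phi$ satisfies $\phi(t)e^{\lambda t}\le e^{\lambda^2/2}/\sqrt{2\pi}$, and the prior mean of $e^{\lambda\theta}$ is at most $4/3$. Hence $F\ge-\lambda^2/2$ everywhere. As $F''\le1$, we get $F'^2\le2F+\lambda^2$. For $y\ge0$ we have $\psi_\lambda(y)\le\psi_\lambda(0)+\lambda y\le2+\lambda y$, so $F\le\psi_a-\psi_\lambda+2$. This proves (3.3) for $y\ge0$, and symmetry gives the rest.

Now write $Y=\theta_0+z$, let $S$ be the support of $\theta_0$, and let $w_A$ be the posterior probability of $A$. Each of the two losses is at most the $w$-average of the corresponding losses under the priors $\pi_A$.

*Coordinates outside $S$.* We have $EW(z_i)\le Ce^{-\lambda^2/16}\le Cs/p$. By (3.2), these coordinates contribute at most $C(s+q\lambda^{-2})$ to the first risk. To the second they contribute at most
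$$Cs+C\lambda^{-4}\big(1+E\max_A\|z_{T_A}\|^2\big).$$
Here $E\max_A\|z_{T_A}\|^2\le2q+4\log|\mathcal A|$, because $E\exp(\chi_q^2/4)=2^{q/2}$.

*Coordinates in $S$.* Under $\pi_A$, coordinate $i$ contributes at most $2z_i^2+2\psi_{a_i}'(Y_i)^2+1$. By (3.3), it remains to bound $E\sum_Aw_AD_A$, where

$$D_A=\sum_{i\in S}\{\psi_{a_i}(Y_i)-\psi_\lambda(Y_i)\}.$$

Put $L_A=\sum_{i\notin S}\log\{e^{-\psi_{a_i}(z_i)}/\phi(z_i)\}$, so that $w_A\propto\exp(L_A-D_A)$. Choose $A^*$ with $S\subset T_{A^*}$. Then $D_{A^*}=0$, so $D_A\le L_A-L_{A^*}-\log w_A$. Bounding the entropy of $w$, as in Leung and Barron (2006), gives

$$\sum_Aw_AD_A\le\max_AL_A-L_{A^*}+\log|\mathcal A|.$$

Since $Ee^{L_A}=1$, we have $E\max_AL_A\le\log|\mathcal A|$. Finally, $e^{-\psi_a(z_i)}/\phi(z_i)$ is the prior mean of $e^{-\theta^2/2}\cosh(z_i\theta)$. By Jensen's inequality and $\log\cosh t\ge t^2/2-t^4/12$, its expected logarithm is at least $-6/a^4$. Thus $-EL_{A^*}\le6(q+1)\lambda^{-4}$, and the lemma follows. ∎

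**Proof of Theorem 2.** Take $m=\min\{\lfloor(d-1)/(2s)\rfloor,\lceil\log_2(p/s)\rceil\}$. Then $\log|\mathcal A|\le Cr_*$ and $q\le C(pe^{-cd/s}+r_*)$. Apply Lemma 1 with $\lambda^2=\max\{(q/s)^{\alpha},16\log(ep/s)\}$, taking $\alpha=1/2$ for $R_1$ and $\alpha=1/3$ for $R_2$. This gives $R_1\le C(\sqrt{qs}+r_*)$ and $R_2\le C\{(qs^2)^{1/3}+r_*\}$, which are the upper bounds.

If $d\le\max(s,10^{-4}s^2)$, the lower bounds follow from (2.2) and Theorem 1 with $H=I$. Otherwise $s\ge\log p$ and $d/s>10^{-4}\log p$. Then $e^{-Cd/s}\sqrt{ps}\le s$ for $C\ge5000$, and (2.2) suffices. ∎

These priors have Lipschitz log-densities, so they are also strongly robust in the sense of Li and Goel (2006).

## 4. Linear Regression

Consider $Y=X\theta_0+z$ with $z\sim N(0,I_n)$. Take $m=\lceil\log_2(p/s)\rceil$ in Section 3. Then $q$, $\log|\mathcal A|$ and the number of penalties are all at most $Cr_*$.

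**Theorem 3.** *Suppose that $n\|u\|^2/2\le\|Xu\|^2\le2n\|u\|^2$ whenever $u$ has at most $q+s$ nonzero coordinates. There is a prior in $\mathcal P_d$, with $d\le Cr_*$, such that for every $\theta_0\in\Theta_s$, with probability at least $1-2e^{-r_*}$,*
$$\Pi(\|\theta-\theta_0\|^2>Cr_*/n\mid Y)\le e^{-r_*}.$$

**Proof.** We bound the posterior ratio directly, following Castillo, Schmidt-Hieber and van der Vaart (2015). Replace $X$ by $X/\sqrt n$ and $\theta$ by $\sqrt n\,\theta$. Put $t=\sqrt{r_*}$, $\lambda=1$ and $\Lambda=2p(9t+2\sqrt{2n+4r_*})$.

Let $S$ be the support of $\theta_0$, and let $P_A$ project onto the span of the columns indexed by $T_A\cup S$. By chi-square tail bounds, with probability at least $1-2e^{-r_*}$,
$$\|z\|^2\le2n+4r_*,\qquad\max_A\|P_Az\|^2\le Cr_*.$$
We work on this event. Write $u=\theta-\theta_0$ and $\mathcal L(u)=\exp(\langle z,Xu\rangle-\|Xu\|^2/2)$.

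If $S\subset T_{A^*}$, then $\pi_{A^*}(\theta_0+u)\ge e^{-\|\theta_0\|_1}\pi_{A^*}(u)$. Jensen's inequality gives

$$\int\mathcal L(u)\,\pi(\theta_0+u)\,du\ge|\mathcal A|^{-1}e^{-\|\theta_0\|_1-2(q+1)}.\tag{4.1}$$

For any $A$, define the product function $G_A(u)=\pi_A(\theta)\exp(\|\theta_S\|_1-\|u_S\|_1)$. Each of its factors with $i\in S$ has integral at most 2, and
$$\pi_A(\theta)\le e^{-\|\theta_0\|_1+2t\|u\|}G_A(u).$$

Let $b=\sum_{i\notin T_A\cup S}|u_i|$. The design condition gives $\|u\|\le\sqrt2\|Xu\|+3b$ and $\langle z,Xu\rangle\le\|P_Az\|\|Xu\|+2\|z\|b$. Hence

$$e^{3t\|u\|}\mathcal L(u)\le\exp\Big\{\tfrac12(\|P_Az\|+3\sqrt2\,t)^2+\frac{\Lambda b}{2p}\Big\}.$$

Also $\int e^{\Lambda b/(2p)}G_A(u)\,du\le2^s(1-1/(2p))^{-p}\le2^{s+1}$. Together with (4.1), these bounds give $\int e^{t\|u\|}\,\Pi(d\theta|Y)\le e^{Cr_*}$. Markov's inequality finishes the proof. ∎

Suppose in addition that $p\ge n$ and $\nu_p\le Cp$. Then Theorem 1 gives $\varepsilon^2\ge ce^{-Cd/s}\sqrt{s/n}$. So a posterior with few tuning parameters is confined to the slow rate $\sqrt{s/n}$. Comparing this with $r_*/n$ yields the following.

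**Corollary 2.** *Fix $K\ge1$ and $\delta>0$. Let $n\to\infty$ with $n\le p\le n^K$ and $\log p\le s\le n^{1-\delta}$, under the design conditions above. The number of tuning parameters needed for posterior contraction at squared radius $O(r_*/n)$, uniformly on $\Theta_s$, is of exact order $s\log p$.*

A design with independent standard normal entries satisfies these conditions with probability tending to one.

## 5. The Bayesian LASSO Revisited

For $d\le s$, the factor $e^{-Cd/s}$ is bounded below by a constant. Theorem 1 then applies to ridge, convex bridge, LASSO and group LASSO penalties for every $s\ge1$. It applies to the Elastic Net and the fused LASSO for every $s\ge2$.

**Corollary 3.** *In the normal means model, for each of these methods there is a $\theta_0\in\Theta_s$ with the following property. With probability at least $1-3e^{-c\sqrt{ps}}$, the ball $\{\|\theta-\theta_0\|^2\le c\sqrt{ps}\}$ has posterior mass at most $2e^{-c\sqrt{ps}}$, under every hyperprior and every empirical Bayes choice of the tuning parameters.*

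For $s=1$ the squared radius is $\sqrt p$, whereas the minimax rate is $\log p$. In the worst case over sparse vectors, this confirms the polynomial loss suspected by Bhattacharya, Dunson, Pati and Pillai (2016). It also shows that empirical Bayes tuning does not remove the loss. For $d\le s$ the upper bounds of Theorem 2 use $m=0$, that is, a single Laplace prior. So with $s$ known, no such method improves on a fixed Laplace prior by more than a constant factor.

## 6. Discussion and Future Work

Flat tails protect the posterior mode when the data conflict with the prior. For the rest of the posterior they are not enough, since Theorem 1 holds for every $f$ in (2.1). The number of separately tunable penalties must be comparable to the logarithm of the number of possible supports. Some structure such as (1.1) is needed for this count to have a meaning, because an unrestricted real hyperparameter can encode a whole support.

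We have not determined the threshold when $s$ is much smaller than $\log p$, and some restriction on $s$ is necessary. For $s=1$, put $K=2(p+1)$ and take the penalties $\sum_iK^i|\theta_i|$ and $\sum_iK^{-i}|\theta_i|$. Use the tuning parameters $(\lambda K^{-j}/2,\lambda K^j/2)$, with $j$ uniform on $[p]$. Lemma 1 applies with $T_j=\{j\}$ and gives the minimax rate. Thus for $s=1$ two tuning parameters suffice, while one does not.

Three other questions remain. Our priors use the value of $s$, and we have not studied adaptation. The unfavorable $\theta_0$ lies far from the origin, and we give no bound on its size. Finally, the proof uses the symmetry of the penalties, and we do not know whether this can be dropped.

## 7. Proof of Theorem 1

We first find a sparse point at which the sublevel sets of all $d$ penalties have a large intersection. Moving toward that intersection cannot decrease any prior in $\mathcal P(\mathbf J)$. We then show that such a move gains more in volume than it loses in likelihood.

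### 7.1. Tools

Let $g\sim N(0,I_p)$. For $S\subset[p]$ and a closed symmetric convex set $K$, put $\gamma_S(K)=P(g_S\in K)$. We use the following known results.

**(a)** $\gamma_S(K)$ is nonincreasing in $S$ (Anderson (1955)).

**(b)** $\gamma_S(K\cap K')\ge\gamma_S(K)\gamma_S(K')$ for any two such sets (Royen (2014)).

**(c)** Let $t\ge1$. If $\gamma_S(K)\ge1/2$, then $\gamma_S(tK)\ge1-3/t^2$. If $\gamma_S(K)\le1/2$, then $\gamma_S(K/t)\le1/t$. Both follow from the theorem of Latała and Oleszkiewicz (1999) that, among such sets of a given measure, a strip gains measure most slowly under dilation and loses it most slowly under contraction.

Let $\mu$ be the law of a random subset of $[p]$ that contains each element independently with probability $1/N$, where $N\ge2$ is an integer.

**(d)** Increasing events $E_k$ satisfy $\mu(\bigcap_kE_k)\ge\prod_k\mu(E_k)$ (Harris (1960)).

**(e)** For a nonempty family $\mathcal D$ of subsets, let $F(S)=\min_{S',S''\in\mathcal D}|S\setminus(S'\cup S'')|$. Then $\int2^F\,d\mu\le\mu(\mathcal D)^{-2}$ (Talagrand (1995), Theorem 3.1.1).

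**Lemma 2.** *If $\mu\{S:\gamma_S(K)\ge a\}\ge e^{-h}$, there is a set $B\subset[p]$ with $|B|\le3Nh$ and $\gamma_{B^c}(2NK)\ge a^{2N}$.*

**Proof.** By (a), the family $\mathcal D=\{S:\gamma_S(K)\ge a\}$ is closed under taking subsets. Assign each coordinate at random to one of $N$ cells, so that each cell has law $\mu$. By (e) and Jensen's inequality, the sum of $F$ over the cells has mean at most $2Nh/\log2\le3Nh$. So for some $B$ with $|B|\le3Nh$, the set $B^c$ is a disjoint union of $2N$ members of $\mathcal D$. Then $g_{B^c}$ is a sum of $2N$ independent vectors, each of which lies in $K$ with probability at least $a$. ∎

### 7.2. A sparse point with large sublevel sets

Write $K_k(u)=\{v:J_k(v)\le u\}$ and $\mathcal C(\xi)=\bigcap_kK_k(J_k(\xi))$.

**Lemma 3.** *Let $1\le d\le\max(s,10^{-4}s^2)$. There are numbers $\sigma,\delta>0$ and $b=Ce^{Cd/s}\ge1$, not depending on the penalties, and a random set $S$ independent of $g$, for which the following holds with probability at least $\delta$. The vector $\xi=\sigma g_S$ lies in $\Theta_s\setminus\{0\}$, it satisfies $\|\xi\|\le b\sqrt s$, and there is a set $U\subset[p]$ with*

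$$|U|\ge p/b,\qquad\gamma_U\big((bp/s)\,\mathcal C(\xi)\big)\ge e^{-2|U|}.$$

**Proof.** Let $M_k(S)$ be the least $u$ with $\gamma_S(K_k(u))\ge1/2$. By (a), it is nondecreasing in $S$. Call $k$ *bad* if $J_k(\xi)<M_k(S)$. For $\sigma\ge1$, applying (c) to the sets $K_k(u)$ with $u<M_k(S)$ gives

$$P(k\text{ is bad})\le1/\sigma.\tag{7.1}$$

Put $C_k=K_k(J_k(\xi))$.

*Case 1: $s<10^4$.* Here $d\le s$. In the spirit of Dushnik (1950), choose $i_k$ to maximize $M_k(\{i\})$, and take $S=\{i_1,\dots,i_d\}$ and $\sigma=2d$. With probability at least $1/4$, no $k$ is bad and $\|g_S\|^2\le4d$.

On this event $\gamma_{\{i\}}(C_k)\ge1/2$ for all $i$ and $k$. By (c), $\gamma_{\{i\}}(3\sqrt d\,C_k)\ge e^{-1/d}$. Writing $g$ as the sum of its $p$ coordinate vectors gives $\gamma_{[p]}(3\sqrt d\,p\,C_k)\ge e^{-p/d}$. Now (b) proves the claim with $U=[p]$ and $b$ an absolute constant.

*Case 2: $s\ge10^4$.* Here $d\le10^{-4}s^2$. Put

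$$N=\lceil8p/s\rceil\le9p/s,\qquad\eta=e^{-180d/s},\qquad\sigma=100\eta^{-6},$$

and let $S\sim\mu$. Note that $\eta d/s\le1/180$.

*Step 1: exceptional coordinates for each penalty.* For integers $j\ge-1$, let $h_j=2^j/(3N)$, and let $u_{kj}$ be the least $u$ with $\mu\{M_k\le u\}\ge e^{-h_j}$. By (c), $M_k(S')\le u_{kj}$ implies $\gamma_{S'}((3/\eta)K_k(u_{kj}))\ge e^{-\eta^2}$. Lemma 2 therefore gives nonrandom sets $B_{kj}$ with

$$|B_{kj}|\le2^j,\qquad\gamma_{B_{kj}^c}\big((6N/\eta)K_k(u_{kj})\big)\ge e^{-2N\eta^2}.\tag{7.2}$$

In particular, $B_{k,-1}$ is empty.

The event $E_{kj}=\{S:M_k(S)\ge u_{kj}\}$ is increasing and has probability at least $1-e^{-h_j}$. For large $j$ it contains every $S$, since then $u_{kj}=M_k(\emptyset)=0$. Let $j_k(S)$ be the least $j$ with $S\in E_{kj}$, and put

$$U_0=[p]\setminus\bigcup_kB_{k,j_k(S)}.$$

*Step 2: many coordinates are exceptional for no penalty.* Let $a(k,i)\ge0$ be the least $j$ with $i\in B_{kj}$, or $\infty$ if there is none. If $S\in E_{k,a(k,i)-1}$ for every $k$ with $a(k,i)<\infty$, then $i\in U_0$. Put $\omega(u)=-\log(1-e^{-u/(6N)})$, with $\omega(\infty)=0$. By (d),

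$$P(i\in U_0)\ge\exp\Big\{-\sum_k\omega(2^{a(k,i)})\Big\}.$$

Since $\omega$ is decreasing, for each $k$ we have

$$\sum_i\omega(2^{a(k,i)})\le\sum_{j\ge0}2^j\omega(2^j)\le2\int_0^\infty\omega(u)\,du=2\pi^2N\le20N.$$

Jensen's inequality gives $E|U_0|\ge pe^{-20dN/p}\ge\eta p$. As $|U_0|\le p$, it follows that

$$P(|U_0|\ge\eta p/2)\ge\eta/2.\tag{7.3}$$

*Step 3: bad penalties.* Let $W_k$ be the distribution function of $J_k(\xi)$, evaluated at $J_k(\xi)$. Then $P(W_k\le w)\le w$, so $\ell_k=\log(2/W_k)$ satisfies $E\ell_k^2\le4$. For each realization of $\xi$,

$$\int\gamma_{S'}(C_k)\,\mu(dS')\ge\int\gamma_{S'}(C_k/\sigma)\,\mu(dS')=W_k.$$

Hence $\mu\{S':\gamma_{S'}(C_k)\ge e^{-\ell_k}\}\ge e^{-\ell_k}$. Lemma 2 gives a set $B_k'$ with

$$|B_k'|\le3N\ell_k,\qquad\gamma_{(B_k')^c}(2NC_k)\ge e^{-2N\ell_k}.\tag{7.4}$$

Let $L=\sum_{k\text{ bad}}\ell_k$. By (7.1) and the Cauchy–Schwarz inequality, $EL\le2d/\sqrt\sigma=d\eta^3/5$. Thus

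$$P(3NL>\eta p/4)\le\frac{108}{5}\cdot\frac ds\,\eta^2\le\frac\eta8.\tag{7.5}$$

*Step 4: intersection.* Since $s/9\le E|S|\le s/8$ and $\eta\ge e^{-0.018s}$,

$$P(|S|>s\text{ or }S=\emptyset)\le e^{-s}+e^{-s/9}\le\eta/8,\qquad P(\|g_S\|^2>2s/\eta)\le\eta/16.$$

Combine these bounds with (7.3) and (7.5). With probability at least $3\eta/16$, we have $\xi\in\Theta_s\setminus\{0\}$, $\|\xi\|\le\sigma\sqrt{2s/\eta}$, $|U_0|\ge\eta p/2$ and $3NL\le\eta p/4$.

On this event $U=U_0\setminus\bigcup_{k\text{ bad}}B_k'$ has at least $\eta p/4$ elements. If $k$ is not bad, then $C_k\supset K_k(u_{k,j_k(S)})$ and (7.2) applies. If $k$ is bad, (7.4) applies. By (a) and (b),

$$\gamma_U\big((6N/\eta)\,\mathcal C(\xi)\big)\ge e^{-2Nd\eta^2-2NL}\ge e^{-\eta p/10-\eta p/6}\ge e^{-2|U|}.$$

This proves the lemma with $b=150\eta^{-7}$. ∎

From now on, put $\beta=b^{-5/2}$ and $\kappa=(\beta/4)\sqrt{s/p}$. The *volume radius* of a subset of $R^U$ is the radius of a ball in $R^U$ with the same volume.

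**Lemma 4.** *For all $\rho,t_0>0$, there are a $\theta_0\in\Theta_s$ with $\|\theta_0\|\ge t_0$, a set $U$ with $|U|\ge\beta p$, and a compact convex set $D\subset R^U$ with the following properties. Every $v\in D$ has $\|v\|\le\kappa$, the volume radius of $D$ is at least $\kappa/140$, and*

$$J_k(\|\theta_0\|v)\le J_k(w)\quad\text{for all }k,\ v\in D\text{ and }\|w-\theta_0\|\le\rho.\tag{7.6}$$

**Proof.** Fix $\xi\ne0$. If $\|w-t\xi\|\le\rho$, convexity gives
$$J_k(w)\ge2J_k(t\xi/2)-\max_{\|u\|\le\rho}J_k(u).$$
As $t\to\infty$, $J_k(t\xi/2)$ is either identically zero or tends to infinity. So for all large $t$,

$$t\|\xi\|\ge t_0,\qquad J_k(w)\ge J_k(t\xi/2)\quad\text{for all }k\text{ and }\|w-t\xi\|\le\rho.\tag{7.7}$$

Choose $t$ so large that, for each nonempty $S\subset[p]$, (7.7) fails for $\xi=\sigma g_S$ with probability less than $\delta$. Apply Lemma 3 to the penalties $J_k(t\,\cdot/2)$, and let $\mathcal C$ refer to these penalties. Some $\xi$ satisfies both (7.7) and the conclusion of Lemma 3. Put $\theta_0=t\xi$ and $q=|U|$.

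Let $K$ be the intersection of $(bp/s)\,\mathcal C(\xi)$ with the centered ball of radius $4\sqrt q$ in $R^U$. Then $\gamma_U(K)\ge e^{-2q}-e^{-6q}\ge e^{-3q}$, so $K$ has volume at least $(2\pi)^{q/2}e^{-3q}$. A ball of radius $\sqrt q$ has volume at most $(2\pi e)^{q/2}$. Hence the volume radius of $K$ is at least $e^{-7/2}\sqrt q\ge4\sqrt q/140$.

Take $D=\kappa K/(4\sqrt q)$. Since $\|\xi\|\le b\sqrt s$ and $q\ge p/b$, we have $\|\theta_0\|D\subset(t/2)\,\mathcal C(\xi)$. Thus $J_k(\|\theta_0\|v)\le J_k(t\xi/2)$ for $v\in D$, and (7.7) gives (7.6). ∎

### 7.3. Moving posterior mass

Let $\theta_0$ be as in Lemma 4, and put $e_0=\theta_0/\|\theta_0\|$.

**Lemma 5.** *Let $r,\tau>0$ satisfy $\tau\kappa\le r$ and $t_0\ge\max(2p\tau,\rho/\kappa)$. Let $V\subset\{\|w-\theta_0\|\le\rho\}$ be a Borel set contained in some ball of radius $r$. Suppose that*

$$l(w+\Delta|Y)\ge l(w|Y)-a\quad\text{whenever }w\in V\text{ and }\|\Delta+\tau e_0\|\le2\tau\kappa.\tag{7.8}$$

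*Then $\Pi(V|Y)\le2e^{a-\Gamma}$ for every $\pi\in\mathcal P(\mathbf J)$, where $\Gamma=\beta p\tau\kappa/(280r)$.*

**Proof.** Put $\alpha=\tau/\|\theta_0\|\le1/(2p)$. For $w\in V$ and $v\in D$, let $w'=(1-\alpha)w+\tau v$. This is a convex combination of $w$ and $\|\theta_0\|v$, so (7.6) gives $\pi(w')\ge\pi(w)$. Also
$$\|w'-w+\tau e_0\|=\|\tau v-\alpha(w-\theta_0)\|\le2\tau\kappa.$$
Hence the posterior density satisfies $\pi(w'|Y)\ge e^{-a}\pi(w|Y)$.

Fix $u>0$, and let $Q$ be a compact subset of $V\cap\{\pi(\cdot|Y)>u\}$. Then $(1-\alpha)Q+\tau D$ lies in $\{\pi(\cdot|Y)>e^{-a}u\}$. Every section of $(1-\alpha)Q$ parallel to $R^U$ has volume radius at most $r$. Applying the Brunn–Minkowski inequality in each nonempty section gives

$$\mathrm{vol}\{\pi(\cdot|Y)>e^{-a}u\}\ge(1-\alpha)^p\Big(1+\frac{\tau\kappa}{140r}\Big)^{|U|}\mathrm{vol}(Q)\ge\tfrac12e^\Gamma\,\mathrm{vol}(Q).$$

Taking the supremum over $Q$ and integrating over $u$ gives $e^a\ge\frac12e^\Gamma\,\Pi(V|Y)$. ∎

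In both applications below, $\rho$ and $\tau$ depend on neither $Y$ nor $\pi$. So $t_0$ and $\theta_0$ can be fixed in advance.

### 7.4. Proof of part 1

Splitting a vector into $\lceil p/s\rceil$ sparse pieces shows that $\nu_p\le2(p/s)\nu_s$. Thus $\zeta=\kappa\sqrt{\nu_p/\nu_s}$ is at most $\beta/2$. Put

$$\Gamma=\frac{\beta p\zeta}{280},\qquad r^2=\frac{10^{-6}\,\Gamma}{\nu_p},\qquad\tau=r\sqrt{\nu_p/\nu_s},\qquad\rho=r.$$

Then $\tau\kappa=r\zeta\le r$, and $\Gamma$ is the quantity in Lemma 5. Let $V$ be the ball of radius $r$ about $\theta_0$, and let $z=\nabla l(\theta_0|Y)$.

Any $\Delta$ in (7.8) has $\|\Delta\|_H\le r\sqrt{\nu_p}\,(1+2\zeta)\le2r\sqrt{\nu_p}$. By Assumption 1, for $w\in V$,

$$\begin{aligned}l(w+\Delta|Y)-l(w|Y)&\ge\langle z,\Delta\rangle-\|w-\theta_0\|_H\|\Delta\|_H-\tfrac12\|\Delta\|_H^2\\&\ge-\tau|\langle z,e_0\rangle|-2r\zeta\|z\|-4r^2\nu_p.\end{aligned}$$

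Here $4r^2\nu_p\le\Gamma/4$. Since $e_0\in\Theta_s$, Assumption 2 gives

$$P(\tau|\langle z,e_0\rangle|>\Gamma/8)\le2\exp\Big\{-\frac{\Gamma^2}{128r^2\nu_p}\Big\}\le2e^{-\Gamma}.$$

Averaging Assumption 2 over $u=g/\sqrt{2\nu_p}$ gives $E\exp\{\|z\|^2/(4\nu_p)\}\le2^{p/2}$. Since $\Gamma/\zeta^2\ge p/140$,

$$P(2r\zeta\|z\|>\Gamma/8)\le2^{p/2}\exp\Big\{-\frac{10^6\,\Gamma}{1024\,\zeta^2}\Big\}\le e^{-p}\le e^{-\Gamma}.$$

Outside these two events, (7.8) holds with $a=\Gamma/2$. Lemma 5 then gives $\Pi(V|Y)\le2e^{-\Gamma/2}$ for all $\pi\in\mathcal P(\mathbf J)$. Finally, $r^2=c\beta^2\sqrt{ps/(\nu_p\nu_s)}$ and $\nu_pr^2\le\Gamma/2$. This proves part 1 with $\varepsilon=r$.

### 7.5. Proof of part 2

Put $R=c_1\beta^4(ps^2)^{1/3}$, where $c_1\le1$ is a small absolute constant. Note that $R\le c_1\beta^4p$. If $R\le1$ there is nothing to prove. Otherwise take

$$\rho=9\sqrt p,\qquad\tau=\sqrt R,\qquad r=6(Rp)^{1/4},$$

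so that $\tau\kappa\le r$. Suppose that $E\|\bar\theta-\theta_0\|^2\le R$ for some $\pi\in\mathcal P(\mathbf J)$.

Write $Y=\theta_0+z$. The Jacobian of $Y\mapsto\bar\theta$ is the posterior covariance matrix $\Sigma$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$E\,\mathrm{tr}\,\Sigma=E\langle\bar\theta-\theta_0,z\rangle\le\sqrt{Rp},\qquad E\,e_0^T\Sigma e_0=E\big[\langle\bar\theta-\theta_0,e_0\rangle\langle z,e_0\rangle\big]\le\sqrt R\le R.$$

The integration by parts is justified by a smooth cutoff, because $\Sigma$ is nonnegative definite and the risk is finite. By Markov's inequality, each of the following five conditions fails with probability at most $1/9$:

$$\mathrm{tr}\,\Sigma\le9\sqrt{Rp},\quad e_0^T\Sigma e_0\le9R,\quad\|\bar\theta-\theta_0\|\le3\sqrt R,\quad|\langle z,e_0\rangle|\le3,\quad\|z\|\le3\sqrt p.$$

Fix a $Y$ that satisfies all five. By Chebyshev's inequality, the set

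$$V=\{w:\|w-\bar\theta\|\le r,\ |\langle w-\bar\theta,e_0\rangle|\le6\sqrt R\}$$

has posterior mass at least $1/2$. On $V$ we have $\|w-\theta_0\|\le\rho$, $\|w-Y\|\le12\sqrt p$ and $|\langle w-Y,e_0\rangle|\le12\sqrt R$. Since
$$l(w+\Delta|Y)-l(w|Y)=\langle Y-w,\Delta\rangle-\|\Delta\|^2/2,$$
condition (7.8) holds with $a=14R+24\kappa\sqrt{Rp}$.

The quantity $\Gamma$ of Lemma 5 now equals $\beta\kappa R^{1/4}p^{3/4}/1680$. Therefore

$$\frac\Gamma R\ge\frac{c_1^{-3/4}}{6720},\qquad\frac\Gamma{\kappa\sqrt{Rp}}\ge\frac{c_1^{-1/4}}{1680}.$$

For $c_1$ small enough, $\Gamma\ge a+2$. Lemma 5 then gives $\Pi(V|Y)\le2e^{-2}<1/2$, a contradiction. Hence the risk exceeds $R$ for every $\pi\in\mathcal P(\mathbf J)$, which proves part 2. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170-176.

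Bhattacharya, A., Dunson, D. B., Pati, D. and Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. *Stochastic Process. Appl.* **126**, 3828-3842.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203-268.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43**, 1986-2018.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* **40**, 2069-2101.

Dalalyan, A. S., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* **46**, 2452-2478.

De Bonis, A., Gąsieniec, L. and Vaccaro, U. (2005). Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.* **34**, 1253-1270.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54**, 41-81.

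Dushnik, B. (1950). Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* **1**, 788-796.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13-20.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* **27**, 1922-1938.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

Li, B. and Goel, P. K. (2006). Regularized optimization in statistical learning: a Bayesian perspective. *Statist. Sinica* **16**, 411-424.

Park, T. and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.* **103**, 681-686.

Polson, N. G. and Scott, J. G. (2011). Shrink globally, act locally: sparse Bayesian regularization and prediction. In *Bayesian Statistics* **9**, 501-538. Oxford University Press, Oxford.

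Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**, 139-145.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**, 73-205.

van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Statist.* **8**, 2585-2618.

van der Pas, S. L., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. *Electron. J. Statist.* **10**, 976-1000.
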